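# Consistency or Cycles: Which Gradient Aggregation Rules Converge in Federated Learning with Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Learning (FL) algorithms often replace the average of the client gradients by a nonlinear rule, such as client-side clipping, local normalization or a median. With heterogeneous data these rules are biased. It has remained unclear when the bias is benign, in the sense that the algorithm still settles somewhere. In this paper, we answer this question in dimension at least three for every continuous rule satisfying two mild axioms. A rule comes to rest on smooth nonconvex clients if and only if it is *consistent*: it vanishes whenever a fixed weighted average of the gradients vanishes. Every other rule, however small its bias, has an instance on which it moves forever inside a compact set, for all small step sizes. For the usual robust rules, strong convexity does not help: every locally Lipschitz, translation-equivariant rule other than a shifted weighted mean fails on strongly convex clients. For the coordinate-wise median, a constant condition number suffices. The failures persist under local steps, momentum and, with decaying step sizes, gradient noise. Finally, for rules that reweight clients by their losses, we show that convergence is equivalent to integrability of the weights.

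## 1 Introduction

Nonlinear processing of gradients is common in FL. Clipping controls exploding gradients under relaxed smoothness (Zhang et al., 2020; Liu et al., 2022) and bounds sensitivity for differential privacy (McMahan et al., 2018). Medians, trimmed means and Krum protect against faulty clients (Blanchard et al., 2017; Yin et al., 2018; Pillutla et al., 2022). Local adaptive methods rescale each client's gradient separately.

Crawshaw et al. (2023) showed that the local clipping algorithm CELGC of Liu et al. (2022) can stop at a wrong point when two clients are heterogeneous. Their algorithm, EPISODE, avoids this by correcting the local gradients and making one clipping decision for all clients. Their example concerns a single rule, and that rule does come to rest. One might therefore hope that a biased rule simply optimizes a different objective, or that a better client-side nonlinearity exists. This suggests a general question: **which aggregation rules converge at all when the data are heterogeneous?**

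In this work, we give an exact criterion. For a symmetric rule it says that the output must be zero whenever the average gradient is zero. Table 1 compares this with earlier results.

**Table 1:** Results on nonlinear aggregation. A trap (Definition 2) is a compact set in which the iterates stay without ever coming to rest.

| Reference | Rules | Conclusion |
|---|---|---|
| Chen et al. (2020); Koloskova et al. (2023); Crawshaw et al. (2023) | Clipping | Rest points can be biased |
| Song et al. (2021) | Clipping | The update need not be a gradient |
| Karimireddy et al. (2022); Allouah et al. (2023) | Robust rules | Bounds on the error floor |
| Boudou et al. (2026) | All non-affine rules | Monotonicity can fail |
| Theorem 1 | All rules satisfying Assumption 1 | No trap if and only if consistent |
| Theorem 2 | Equivariant or regular rules | Traps with strongly convex clients |
| Theorem 3 | Loss-dependent weights | No trap if and only if integrable |

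Our contributions are the following.

- We prove a dichotomy. A rule either is a descent method for one fixed weighted average of the losses, or has a trap. As a consequence, a convergent rule must give some client a veto, and a nonlinearity cannot be applied client by client before averaging. In this sense the design principle of EPISODE is necessary.
- We prove that for equivariant rules, and for smooth nondegenerate rules, traps already occur with strongly convex clients. For robust rules we bound the required condition number, independently of the dimension. No client is adversarial.
- We characterize the convergent loss-dependent weightings. We also show that under relaxed smoothness, one such weighting has bounded messages and converges without any heterogeneity assumption.

## 2 Related Work

**Gradient Clipping.** The bias of clipping was studied by Chen et al. (2020) and Koloskova et al. (2023), and in FL by Zhang et al. (2022). Song et al. (2021) showed that clipping optimizes a Huberized loss for generalized linear models, and that the clipped field is not a gradient in general. Error feedback removes the bias by letting a client's influence accumulate over rounds (Khirirat et al., 2023). Fang et al. (2023) proposed computing the clipping factor from the loss value, an idea that we use in Proposition 3.

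**Federated Learning.** Analyses of robust aggregation with heterogeneous data bound the gradient norm up to an error floor (Karimireddy et al., 2022; Allouah et al., 2023). They do not determine whether the iterates settle within that floor. Charles and Rush (2022) studied nonconservative dynamics caused by local steps. The closest work to ours is Boudou et al. (2026), who proved that only positively affine rules always preserve monotonicity of convex gradients. Monotonicity does not decide our question: the clipped average is not affine, yet it has no trap.

**Cycles and Potentials.** Several of our ideas have classical sources. Majority rule has cycles in spatial voting (McKelvey, 1976; Schofield, 1978), and Harsanyi (1955) derived weighted averaging from axioms on preferences. Using separation to obtain either a cycle or a potential goes back to Sullivan (1976). The reparametrization in Lemma 2 is the elementary step of convex integration (Gromov, 1986). The integrability argument in Theorem 3 follows Ville's no-cycle condition in consumer theory (Hurwicz and Richter, 1979).

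## 3 Problem Setup and Preliminaries

**Notations.** A *profile* is a matrix $G=(g_1,\dots,g_N)\in\mathbb R^{d\times N}$ whose columns are the reports of the $N$ clients. We write $\|G\|=\max_i\|g_i\|$, $\bar g=\frac1N\sum_i g_i$ and $Gw=\sum_iw_ig_i$. For $c\in\mathbb R^d$, the profile $G+c$ has columns $g_i+c$. We let $\mathrm{clip}_\gamma(g)=\min\{1,\gamma/\|g\|\}g$. A square matrix $M$ is *positive* if $\langle v,Mv\rangle>0$ for all $v\ne0$.

A *rule* is a map $\mathcal A:\mathbb R^{d\times N}\to\mathbb R^d$. It is *symmetric* if it is invariant under permutations of the clients, and *equivariant* if $\mathcal A(G+c)=\mathcal A(G)+c$. For $1\le b<N/2$, it *ignores $b$ dissenters* if $\mathcal A(G)=g$ whenever at least $N-b$ columns equal $g$.

An *instance* consists of $C^2$ losses $f_1,\dots,f_N$ on $\mathbb R^d$, with average $f$. We study
$$x_{r+1}=x_r-\eta_rV(x_r),\qquad V(x)=\mathcal A\big(\nabla f_1(x),\dots,\nabla f_N(x)\big).\tag{1}$$
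Local steps, memory and noise are treated in Section 5.

**Definition 1.** A point $x$ is an *$\epsilon$-rest point* if $\|V(x)\|\le\epsilon$.

**Definition 2.** A compact set $K$ with nonempty interior is a *trap* for a vector field $V$, with tolerance $\delta>0$, if every $x\in K$ satisfies $\|V(x)\|\ge2\delta$ and
$$x-\eta(V(x)+e)\in K\qquad\text{for all }0\le\eta\le\delta,\ \|e\|\le\delta.$$
A rule *has a trap* if the field in (1) has one on some instance.

A trap defeats every schedule of small step sizes, from an open set of initial points, even when the updates are slightly perturbed.

**Definition 3.** A rule is *consistent* if there is $w\in\mathbb R^N$ with $\sum_iw_i=1$ such that $Gw=0$ implies $\mathcal A(G)=0$.

**Assumption 1.** The rule satisfies:

(i) $\mathcal A$ is continuous.

(ii) (Unanimity) There is $\theta>0$ such that $\langle\mathcal A(G+c),c\rangle>0$ whenever $c\neq0$ and $\|G\|\le\theta\|c\|$.

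(iii) (Responsiveness) If $\mathcal A(G)\ne0$ and $\langle\mathcal A(G),c\rangle\ge0$, then $\mathcal A(G+c)\ne0$.

**Assumption 2** (Crawshaw et al., 2023, with exact gradients)**.** We have $f(x_0)-\inf f\le\Delta$, and for all $i$ and $x$,
$$\|\nabla^2f_i(x)\|\le L_0+L_1\|\nabla f_i(x)\|,\qquad\|\nabla f_i(x)\|\le\kappa+\rho\|\nabla f(x)\|.$$

**Remark:** Condition (ii) says that the rule follows clients who nearly agree. Condition (iii) says that pushing all clients forward or sideways cannot stop a moving rule. It holds whenever $c\mapsto\mathcal A(G+c)$ is the gradient of a convex function $\Phi$, because then $\Phi(c)\ge\Phi(0)>\inf\Phi$. This covers all equivariant rules and all the continuous rules of Section 5.

## 4 Characterization and Analysis

### 4.1 Main Challenges and Construction Design

**Main Challenges.** A cycle is easy to produce if the rule ignores one dissenter. Use polar coordinates $(s,\vartheta)$ on the annulus $1/2\le s\le3/2$. Take smooth bumps $a_i(\vartheta)$ with disjoint supports and integral $2\pi$, and let
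$$f_i=\tfrac12(s-1)^2+\int_0^\vartheta(1-a_i).$$
At each point, at least $N-1$ clients report the gradient of the multivalued function $\frac12(s-1)^2+\vartheta$. The rule follows them and circles forever. Each client's loss falls for most of the lap and climbs back while that client is outvoted.

This example has two limitations. First, a general rule need not ignore anyone. It may differ from the mean only slightly, and only on a small set of profiles. Second, the example cannot be made strongly convex. Any two points of the annulus share a client who is in the majority at both, so $V$ would be strongly monotone there.

**Construction Design.** We use two constructions.

1. *Balanced loops.* From any inconsistent rule we extract finitely many profiles whose effects on the position and on every loss cancel. We arrange them along a closed curve. A steep wall, common to all clients, confines the iterates to a tube around it.
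2. *A stiff coordinate.* If the losses have large curvature in a coordinate $z$, then $\partial_zf_i$ can be an arbitrary function of the other coordinates without destroying convexity. A nonlinear rule leaks this function into the other coordinates of its output, where it can drive an oscillation.

### 4.2 Main Results

**Theorem 1.** *Let $d\ge3$ and suppose Assumption 1 holds. The following are equivalent:*

*(a) $\mathcal A$ has no trap.*

*(b) $\mathcal A$ is consistent.*

*(c) There is $w$ with $\sum_iw_i=1$ such that $\langle\mathcal A(G),Gw\rangle>0$ whenever $\mathcal A(G)\ne0$.*

*If these fail, there is a trap with compactly supported $C^\infty$ losses. If they hold and $\mathcal A$ is symmetric, one can take $w_i=1/N$. In that case, under Assumption 2, iteration (1) with any constant step size $0<\eta\le\eta_0$ reaches an $\epsilon$-rest point within $C\Delta/\eta$ rounds. Here $\eta_0$ and $C$ depend only on $\mathcal A$, $\epsilon$ and the constants of Assumption 2.*

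**Remark 1:** A rule can err in two ways: it can stop where $f$ is not stationary, or move where $f$ is stationary. The example of Crawshaw et al. (2023) is of the first kind. For symmetric rules, Theorem 1 shows that a single profile of the second kind produces a trap. On that instance the rule descends no surrogate objective (Lemma 6).

**Corollary 1.** *Let $d\ge3$, and let $\mathcal A$ satisfy Assumption 1 and have no trap.*

1. *Some client can make the output zero, whatever the others report. Hence the sensitivity of $\mathcal A$ to one report is at least $\sup_G\|\mathcal A(G)\|$.*
2. *Suppose $N\ge3$ and $\mathcal A(G)=\psi\big(\frac1N\sum_i\varphi(g_i)\big)$, where $\varphi$ is continuous and $\psi^{-1}(0)=\{0\}$. Then $\varphi$ is linear.*
3. *Suppose $d\ge N-1$ and $\mathcal A(G)=\sum_ia_i(G)g_i$ is symmetric, with continuous scalar factors $a_i$. Then $a_1(G)=\dots=a_N(G)$ whenever $\bar g=0$.*

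Thus the nonlinearity must come after the average. Even adaptively chosen clipping factors must be shared by all clients at stationary points.

Our next result concerns *strongly convex instances*. These have $C^\infty$ losses with $\mu I\preceq\nabla^2f_i\preceq LI$ for some $0<\mu\le L$, and their condition number is $L/\mu$. Where $\mathcal A$ is differentiable, write
$$M_i=\partial\mathcal A/\partial g_i,\qquad M_S=\sum_{i\in S}M_i,\qquad M=\sum_{i=1}^NM_i.$$

**Theorem 2.** *Let $d\ge3$. The rule $\mathcal A$ has a trap on a strongly convex instance in each of these cases:*

*(a) $\mathcal A$ is locally Lipschitz, equivariant, and not of the form $G\mapsto Gw+v$.*

*(b) $\mathcal A$ is $C^1$, satisfies Assumption 1, is inconsistent, and has $M$ positive at each of its zeros.*

*In case (a), suppose also that $\mathcal A$ ignores $b$ dissenters and that $\|M_S\|\le\Lambda$ for all $S$ wherever $\mathcal A$ is differentiable. Then the condition number can be taken at most $C(\Lambda N/b)^2$, for an absolute constant $C$.*

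**Remark 2:** The trap instances in both theorems satisfy Assumption 2 with $L_1=0$ and $\rho=1$. The condition $d\ge3$ in Theorem 2 is necessary. In the plane, the coordinate-wise median of strongly convex gradients has divergence at least $2\mu$ almost everywhere, so its descent flow shrinks areas. A trap would contain a periodic orbit by the Poincaré–Bendixson theorem, and the area enclosed by that orbit cannot shrink.

Finally, a *loss-aware rule* $\mathcal A(\ell,G)$ also receives $\ell=(f_1(x),\dots,f_N(x))$.

**Theorem 3.** *Let $d\ge3$. Let $\mathcal A(\ell,G)$ be jointly continuous and satisfy Assumption 1 for every $\ell$, with a common $\theta$.*

*(a) If $\mathcal A$ has no trap, then $\mathcal A(\ell,\cdot)$ is consistent for every $\ell$.*

*(b) Suppose that $\mathcal A(\ell,G)=0$ exactly when $Gw(\ell)=0$, where $w$ is a $C^\infty$ map from $\mathbb R^N$ to the probability simplex. Then $\mathcal A$ has no trap if and only if there is a smooth function $\Psi$ with $\nabla\Psi(\ell)=\lambda(\ell)w(\ell)$ and $\lambda(\ell)>0$ for all $\ell$.*

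### 4.3 Proof Sketch of Theorems 1 and 2

The main implication in Theorem 1 is that an inconsistent rule has a trap. The first step is a separation argument.

**Lemma 1.** *Under Assumption 1, if $\mathcal A$ is inconsistent, there are finitely many profiles $G^k$ with $\mathcal A(G^k)\ne0$, and weights $\lambda_k>0$ summing to one, such that*
$$\sum_k\lambda_k\mathcal A(G^k)=0,\qquad\sum_k\lambda_k\langle g_i^k,\mathcal A(G^k)\rangle=0\quad\text{for all }i.\tag{2}$$

The first identity lets the position return to its starting value. The second lets every loss do so. We next join these profiles into a loop.

**Lemma 2.** *Under the conditions of Lemma 1, if $d\ge3$, there are smooth $1$-periodic maps $\omega(t)\in\mathbb R^d$, $G(t)\in\mathbb R^{d\times N}$ and $\ell(t)\in\mathbb R^N$ such that $\omega$ is an embedded closed curve, $\ell_i'=\langle g_i,\omega'\rangle$ for all $i$, and*
$$\mathcal A(G(t)+n)\ne0\qquad\text{for all }t\text{ and all }n\perp\omega'(t).\tag{3}$$

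Condition (3) ensures that a wall around the curve creates no rest points.

**Lemma 3.** *If Assumption 1(i)–(ii) holds and maps as in Lemma 2 exist, then $\mathcal A$ has a trap with compactly supported $C^\infty$ losses. The same holds for a jointly continuous loss-aware rule with a common $\theta$, with $\mathcal A(\ell(t),G(t)+n)$ in (3).*

Theorem 2 rests on a local criterion.

**Lemma 4.** *Let $d\ge3$. Suppose $\mathcal A(G^\circ)=0$, $\mathcal A$ is differentiable at $G^\circ$, and $M$ is positive there. Suppose that for some set $S$ of clients and some unit vector $e$,*
$$M^{-1}M_Se=u+ae,\qquad u\perp e,\quad u\ne0.$$
*Then $\mathcal A$ has a trap on a strongly convex instance. If $M=I$, its condition number is at most $C(1+\|M_S\|)^2/\|u\|^2$ for an absolute constant $C$.*

If Lemma 4 never applies, all the matrices $M^{-1}M_i$ are scalar, and this forces the zero set of the rule to be affine. Complete proofs are in Appendices B and C.

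## 5 Applications

### 5.1 Standard Rules

Let $d\ge3$, and let $N\ge3$ unless stated otherwise.

**Consistent rules.** The mean, the clipped mean, and the minimum-norm point of the convex hull of the gradients are consistent. So is client-side clipping when $N=2$. Each output is a combination of the reports with nonnegative coefficients, not all zero, so unanimity holds with $\theta=1/2$. These rules have no trap.

**Medians and trimmed means.** The coordinate-wise median and trimmed mean satisfy Theorem 2(a). Each $M_S$ is diagonal with entries in $[0,1]$, so $\Lambda=1$. Trimming $b$ values on each side therefore fails at condition number $O((N/b)^2)$, and the median fails at a constant condition number.

For the geometric median, put the reports at the vertices of a regular polygon on the unit circle. With $P_i=I-g_ig_i^\top$, implicit differentiation gives $M_i=(\sum_kP_k)^{-1}P_i$. This matrix is singular and nonzero, hence not scalar, so Lemma 4 applies.

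**Client-side clipping.** Take $g_1=2\gamma v$ and $g_i=-\gamma v/(N-1)$ for $i>1$, with $\|v\|=1$. The average of the clipped reports is zero. Here $M$ is positive and $M_1=(I-vv^\top)/(2N)$ is singular and nonzero, so Lemma 4 applies.

**Client-side normalization.** Let $\mathcal A(G)=\frac1N\sum_i\varphi(g_i)$, where $\varphi(g)_k=g_k/(|g_k|+\varepsilon)$ and $\varepsilon>0$. Since $\langle\varphi(g),g\rangle\ge\|\varphi(g)\|\|g\|/d$, unanimity holds for $\theta<1/(d+1)$. The matrix $M$ is diagonal and positive. The rule is symmetric and is nonzero on $(v,\dots,v,-(N-1)v)$ for $v\neq 0$, so it is inconsistent by Theorem 1. Theorem 2(b) applies.

### 5.2 Local Steps, Memory and Noise

Consider a deterministic algorithm that, in round $r$, queries finitely many client gradients and moves from $x_r$ to $x_{r+1}$. It has *steady-state rule* $\mathcal A$ if for all $H,\delta>0$ there are $B,\beta>0$ and an integer $k\ge1$ such that the following hold as long as all gradients received have norm at most $H$.

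- The queries of round $r$ and the point $x_{r+1}$ lie within distance $B$ of $x_r$.
- If $\|G\|\le H$ and, for each $i$, all gradients of client $i$ in rounds $r-k+1,\dots,r$ are within $\beta$ of $g_i$, then $\|x_{r+1}-x_r+\mathcal A(G)\|\le\delta$.

With $I$ local steps, the steady-state rule of CELGC is $\frac IN\sum_i\mathrm{clip}_\gamma(\eta g_i)$, and that of EPISODE is $I\,\mathrm{clip}_\gamma(\eta\bar g)$. Local Adam with unshared moment estimates gives a multiple of the normalization rule above. A continuous rule applied to the clients' exponential moving averages gives a multiple of that same rule.

**Proposition 1.** *If the steady-state rule has a trap, then on a rescaling of that instance, and from an open set of initial points, the iterates stay bounded and $\liminf_r\|x_{r+1}-x_r\|>0$. The rescaling preserves the condition number and can make the smoothness constant arbitrarily small.*

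Noise lets us cover discontinuous rules such as Krum.

**Proposition 2.** *Let $d\ge3$. Let $\mathcal A$ be measurable, equivariant, of at most linear growth, and not almost everywhere of the form $Gw+v$. Add independent $\mathcal N(0,\sigma^2I)$ noise, with $\sigma>0$, to each gradient in (1). Suppose $\eta_r>0$, $\sum_r\eta_r=\infty$ and $\sum_r\eta_r^2<\infty$. For every $p<1$, there are a strongly convex instance and an open set of initial points from which, with probability at least $p$, the iterates stay bounded and do not converge.*

### 5.3 Bounded Messages under Relaxed Smoothness

By Corollary 1, a bounded transformation of each gradient cannot be made safe before averaging. Loss values remove this obstruction. Let
$$\Gamma(\ell)=\sqrt{2L_0\ell}+4L_1\ell,\qquad\psi(\ell)=\int_0^\ell\min\{1,\gamma/\Gamma(s)\}\,ds.$$

**Proposition 3.** *Suppose each $f_i$ is nonnegative and $(L_0,L_1)$-smooth, with $L_0>0$. Each message $\psi'(f_i(x))\nabla f_i(x)$ has norm at most $\gamma$. Let $V$ be their average and $L'=3L_0+7L_1\gamma$. With step size $1/L'$, an $\epsilon$-rest point is reached within $2L'f(x_0)/\epsilon^2$ rounds.*

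These rest points are approximate stationary points of $\frac1N\sum_i\psi(f_i)$, which in general differs from $f$.

## 6 Conclusion

We have characterized the continuous, unanimous and responsive rules that come to rest on heterogeneous data. They are exactly the descent methods for a fixed weighted average. For equivariant and regular rules, the others fail even on strongly convex clients.

These results are worst-case, and they do not say how often traps occur in practice. We also leave open the strongly convex classification of rules that vanish on open sets of profiles.

## Appendix A. Preliminaries

We use two standard facts (Hirsch, 1976, Chapters 2 and 4).

- *Embedding.* For $d\ge3$, every $C^1$ closed curve in $\mathbb R^d$ is a $C^1$ limit of smooth embedded closed curves.
- *Tubular coordinates.* Every point $x$ near a smooth embedded closed curve $\omega$ is uniquely $\omega(t(x))+n(x)$ with $n(x)$ small and $n(x)\perp\omega'(t(x))$. The maps $t$ and $n$ are smooth, and $\nabla\frac12\|n(x)\|^2=n(x)$.

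### A.1 Auxiliary Lemmas

**Lemma 5.** *Let $B_1,\dots,B_k$ be $C^1$ on an open set $O$, and let $K=\{x\in O:B_j(x)\le0\text{ for all }j\}$ be compact with nonempty interior. Let $W$ be continuous and nowhere zero on $K$, with $\langle\nabla B_j,W\rangle>0$ on $K\cap\{B_j=0\}$. Then $K$ is a trap for $W$.*

*Proof.* By compactness, there is $a>0$ such that $\langle\nabla B_j,W\rangle\ge a$ on $K\cap\{B_j\ge-a\}$. For small $\delta$, the segment from $x\in K$ to $x^+=x-\eta(W(x)+e)$ lies in a fixed compact subset of $O$. Therefore
$$B_j(x^+)=B_j(x)-\eta\big(\langle\nabla B_j(x),W(x)\rangle+o(1)\big)$$
uniformly as $\delta\to0$. If $B_j(x)\ge-a$, then $B_j$ does not increase. Otherwise it changes by less than $a$. In both cases $B_j(x^+)\le0$. Finally, take $2\delta\le\min_K\|W\|$. ∎

**Lemma 6.** *Let $K$ be a trap for $V$ with tolerance $\delta$.*

*(a) $K$ is a trap for $sV$ when $0<s\le1$, and for every field within $\delta/2$ of $V$ on $K$.*

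*(b) For $\lambda>0$, the set $\lambda K$ is a trap for $V(x/\lambda)$. In (1), this is the field of the rescaled instance $\lambda f_i(x/\lambda)$.*

*(c) No $C^1$ function $\Phi$ satisfies $\langle\nabla\Phi,V\rangle>0$ on all of $K$.*

*Proof.* In (a), use the tolerances $s\delta$ and $\delta/2$. In (b), a step of size $\eta$ in $x$ is a step of size $\eta/\lambda$ in $x/\lambda$, so the tolerance $\min\{1,\lambda\}\delta$ works. In (c), a small step from a minimizer of $\Phi$ on $K$ would stay in $K$ and decrease $\Phi$. ∎

**Lemma 7** (Li et al., 2023)**.** *If $h\ge0$ is $(L_0,L_1)$-smooth, then $\|\nabla h\|\le\sqrt{2L_0h}+4L_1h$.*

*Proof.* Let $g=\|\nabla h(x)\|>0$ and $L=L_0+2L_1g$. The Hessian has norm at most $L$ while the gradient has norm at most $2g$, so both bounds hold within distance $g/L$ of $x$. A gradient step of that length decreases $h$ by at least $g^2/(2L)$. Hence $g^2\le2(L_0+2L_1g)h(x)$, which implies the claim. ∎

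## Appendix B. Proof of Lemmas in Section 4.3

### B.1 Proof of Lemma 1

Suppose (2) has no solution. Then $0$ lies outside the convex hull of
$$\big\{(G^\top\mathcal A(G),\mathcal A(G)):\mathcal A(G)\ne0\big\}\subset\mathbb R^{N+d}.$$
By separation, there is $(w,v)\ne0$ with
$$\langle\mathcal A(G),Gw+v\rangle\ge0\qquad\text{for all }G.\tag{4}$$
We have $w\ne0$. Otherwise $v\neq0$, and the profile with all columns $-v$ would violate (4) by unanimity.

Suppose $Gw+v=0$, and let $G_s=G-s\mathcal A(G)w^\top$ for $s>0$. Then $G_sw+v=-s\|w\|^2\mathcal A(G)$, so (4) gives $\langle\mathcal A(G_s),\mathcal A(G)\rangle\le0$. Letting $s\to0$ yields
$$Gw+v=0\ \Longrightarrow\ \mathcal A(G)=0.\tag{5}$$

If $\sum_iw_i=0$, choose $G$ with $Gw=-v$. Then (5) gives $\mathcal A(G+c)=0$ for every $c$, which contradicts unanimity for large $c$. Thus $\sum_iw_i\ne0$.

The profile with all columns equal to $-v/\sum_iw_i$ is a zero of $\mathcal A$ by (5), so unanimity forces $v=0$. Dividing $w$ by $\sum_iw_i$ in (5) shows that $\mathcal A$ is consistent, a contradiction. ∎

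### B.2 Proof of Lemma 2

*Step 1: the set $\Omega=\{G:\mathcal A(G)\ne0\}$ is path connected.* Given $G,G'\in\Omega$, choose $H>0$ with $\theta H\ge\max\{\|G\|,\|G'\|\}$. The set
$$\{G''+c:\|G''\|\le\theta H,\ \|c\|=H\}$$
is path connected, and it lies in $\Omega$ by unanimity. The path $G+s\mathcal A(G)/\|\mathcal A(G)\|$, $0\le s\le H$, joins $G$ to this set and stays in $\Omega$ by responsiveness. The same holds for $G'$.

Fix a closed path in $\Omega$ through the profiles $G^k$ of Lemma 1, and let $\mathcal G$ be its compact image.

*Step 2: a uniform margin.* There is $\beta>0$ with the following property. If $G\in\mathcal G$, $\|G'-G\|\le\beta$ and $\|v-\mathcal A(G)\|\le\beta$, then $\mathcal A(G'+n)\ne0$ for all $n\perp v$.

Otherwise, take counterexamples with $\beta\to0$. The vectors $n$ are bounded, by unanimity. A subsequential limit gives $G\in\mathcal G$ and $n\perp\mathcal A(G)$ with $\mathcal A(G+n)=0$. This contradicts responsiveness.

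*Step 3: closing the loop.* Let $\tau>0$ be small. All implicit constants below depend only on $\mathcal A$ and $\mathcal G$. Reparametrize the path as a continuous $1$-periodic map $\widehat G(t)$ that pauses at $G^k$ for time $(1-\tau)\lambda_k$. By (2),
$$\bar a:=\int_0^1\mathcal A(\widehat G(t))\,dt=O(\tau),\qquad\int_0^1\langle\widehat g_i(t),\mathcal A(\widehat G(t))\rangle\,dt=O(\tau).$$
The curve $t\mapsto\int_0^t(\mathcal A(\widehat G(s))-\bar a)\,ds$ is closed and $C^1$. Approximate it within $\tau$ in $C^1$ by a smooth embedded closed curve $\omega$. Then $\omega'=\mathcal A(\widehat G)+O(\tau)$, so $\|\omega'\|$ is bounded above and away from zero, uniformly in small $\tau$.

Approximate $\widehat G$ uniformly within $\tau$ by a smooth periodic $\widetilde G$, and set
$$g_i(t)=\widetilde g_i(t)-\frac{\int_0^1\langle\widetilde g_i,\omega'\rangle}{\int_0^1\|\omega'\|^2}\,\omega'(t).$$
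The numerator is $O(\tau)$, so $G=\widehat G+O(\tau)$. Also $\int_0^1\langle g_i,\omega'\rangle=0$, so $\ell_i(t)=\int_0^t\langle g_i,\omega'\rangle$ is smooth and periodic. For small $\tau$, Step 2 gives (3). ∎

### B.3 Proof of Lemma 3

We treat the loss-aware case, which includes the other. In tubular coordinates around $\omega$, define
$$h_i(x)=\ell_i(t(x))+\langle g_i(t(x)),n(x)\rangle.$$
At $\omega(t)$, the derivative of $h_i$ along $\omega'(t)$ is $\ell_i'(t)=\langle g_i(t),\omega'(t)\rangle$. Its derivative along a normal vector $n$ is $\langle g_i(t),n\rangle$. Hence $\nabla h_i(\omega(t))=g_i(t)$.

Let $H=(1+\max_t\|G(t)\|)/\theta$. For small $\varrho>0$, put
$$f_i(x)=h_i(x)+\frac H{2\varrho}\|n(x)\|^2,\qquad K=\{x:\|n(x)\|\le\varrho\}.$$
Multiply each $f_i$ by a smooth cutoff that equals one near $K$ and is supported in the tubular neighborhood. On $K$,
$$f_i(x)=\ell_i(t)+O(\varrho),\qquad\nabla f_i(x)=\nabla h_i(x)+\frac H\varrho n,\qquad\nabla h_i(x)=g_i(t)+O(\varrho).$$

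By (3), the rule is bounded away from zero on the compact set
$$\{(\ell(t),G(t)+c):t\in[0,1],\ c\perp\omega'(t),\ \|c\|\le H\},$$
which does not depend on $\varrho$. By continuity, $V\ne0$ on $K$ for small $\varrho$.

On the boundary of $K$, the common shift $c=(H/\varrho)n$ has norm $H$, while $\|\nabla h_i\|\le\theta H$. Unanimity gives $\langle V,n\rangle>0$. Apply Lemma 5 with $B_1=\frac12(\|n\|^2-\varrho^2)$. ∎

### B.4 Proof of Lemma 4

Write $x=(y,z)$ with $y\in e^\perp$ and $z=\langle x,e\rangle$, and split $M$ into the corresponding blocks. Then $M_{zz}>0$. Let $T=M_{yy}-M_{yz}M_{zz}^{-1}M_{zy}$. The identity
$$M\big(y,-M_{zz}^{-1}M_{zy}y\big)=(Ty,0)\tag{6}$$
shows that $T$ is positive.

*Step 1: an attracting ellipse.* Choose a symmetric matrix $D$ on $e^\perp$ with $I\preceq D\preceq2I$ such that $DTu$ is not parallel to $u$. If $Tu$ is not parallel to $u$, take $D=I$. Otherwise take $D=I+\xi\xi^\top$, where $\xi$ is a unit vector at angle $\pi/4$ to $u$. This is possible because $d\ge3$.

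Put $E=D^{1/2}$, $P=ETE$ and $p=ETu/\|u\|$. The matrix $P$ is positive. Since $P^{-1}p=E^{-1}u/\|u\|$, the choice of $D$ means that $p$ is not an eigenvector of $P$.

The eigenvalues of $P$ have positive real part, so $v=-(P^2+I)^{-1}p$ is well defined. The vectors $v$ and $Pv$ are independent, since otherwise $p$ would be an eigenvector. Therefore
$$\omega(t)=Pv\cos t+v\sin t$$
is a nondegenerate ellipse. Direct substitution gives $\omega'=-P\omega-p\cos t$.

Write $Ey=\omega(t)+n$ in tubular coordinates, and fix a closed tube $Y=\{y:\|n\|\le\varrho\}$ within their domain. Choose a smooth compactly supported function $\phi$ on $e^\perp$ that equals $\cos t/\|u\|$ on $Y$. Let $F(y)=Dy+u\phi(y)$. On $Y$,
$$ETF(y)=-\omega'(t)+Pn,\qquad\langle n,ETF(y)\rangle=\langle n,Pn\rangle.\tag{7}$$
Hence $TF\neq0$ on $Y$: use the first identity when $n=0$, and the second otherwise.

*Step 2: convex losses.* Define
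$$\zeta(y)=-a\phi(y)-M_{zz}^{-1}M_{zy}F(y).$$
Fix a smooth compactly supported $\chi_1$ with $\chi_1(s)=s$ on $[-1,1]$, and let $\chi(s)=Z\chi_1(s/Z)$. Choose $Z\ge1+\max_Y|\zeta|$ so large that $\|\chi''\|_\infty\|\phi\|_\infty\le1/2$. For $L\ge1$, set
$$q(x)=\tfrac12\langle y,Dy\rangle+\tfrac L2z^2,\qquad h(x)=\tfrac1L\chi(Lz)\phi(y).$$
The $yy$, $yz$ and $zz$ blocks of $\nabla^2(q+h)$ are
$$D+L^{-1}\chi\nabla^2\phi,\qquad\chi'\nabla\phi,\qquad L(1+\chi''\phi).$$
For large $L$, the first lies between $I/2$ and $3I$, and the second has norm at most $\sqrt L/8$. The third lies in $[L/2,3L/2]$. Thus the Hessians of $q$ and $q+h$ have all eigenvalues in $[1/4,4L]$, everywhere.

*Step 3: a trap for the linearized rule.* Let $W=M\nabla q+M_S\nabla h$. For $0<\beta\le1$, let
$$K=\{(y,z):y\in Y,\ |Lz-\zeta(y)|\le\beta\}.$$
On $K$ we have $|Lz|\le Z$, so $\nabla h=(z\nabla\phi,\phi)$. Using $M_Se=M(u+ae)$ and (6),
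$$W=(TF(y),0)+(Lz-\zeta(y))Me+zM_S(\nabla\phi(y),0).\tag{8}$$
The last two terms are $O(\beta)$ and $O(1/L)$.

Let $B_1=\frac12(\|n\|^2-\varrho^2)$ and $B_2=\frac12((Lz-\zeta(y))^2-\beta^2)$. By (7) and (8), for small $\beta$ and large $L$, we have $W_y\ne0$ on $K$ and
$$\langle\nabla B_1,W\rangle=\langle n,Pn\rangle+O(\beta+1/L)>0\qquad\text{on }K\cap\{B_1=0\}.$$
Fix such a $\beta$. On $K\cap\{B_2=0\}$,
$$\langle\nabla B_2,W\rangle=(Lz-\zeta)\big(LW_z-\langle\nabla\zeta,W_y\rangle\big)=LM_{zz}\beta^2+O(1),$$
which is positive for large $L$. By Lemma 5, $K$ is a trap for $W$.

*Step 4: the instance.* With $L$ fixed, define
$$f_i(x)=\langle g_i^\circ,x\rangle+s\big(q(x)+\mathbb 1(i\in S)h(x)\big).$$
These losses are strongly convex, with condition number at most $16L$, and their gradient differences are bounded. Differentiability at $G^\circ$ gives $V/s\to W$ uniformly on $K$ as $s\downarrow0$. By Lemma 6(a), $K$ is a trap for $V$ when $s$ is small.

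*Step 5: the case $M=I$.* Let $\nu=(1+\|M_S\|)/\|u\|\ge1$. Now $T=I$, so the ellipse and the radius $\varrho$ are the same in every instance, up to an isometry. Build $\phi$ with a cutoff depending only on $\|n\|^2$. Then $\phi$ and its first two derivatives are $O(1/\|u\|)$, with absolute constants.

Since $\zeta=-a\phi$ and $|a|\le\|M_S\|$, both $\zeta$ and $\nabla\zeta$ are $O(\nu)$, and we can take $Z=O(\nu)$. The middle term of (8) has no $y$ component, so $\beta=1$ is allowed. The last term of (8) and the matrix $L^{-1}\chi\nabla^2\phi$ are $O(\nu^2/L)$, while $\chi'\nabla\phi=O(\nu)$. All requirements of Steps 2 and 3 therefore hold with $L=C\nu^2$. ∎

## Appendix C. Proof of Main Results

### C.1 Proof of Theorem 1

Lemmas 1–3 show that if (b) fails, there is a trap with compactly supported smooth losses. Thus (a) implies (b).

Assume (b), and suppose that $\mathcal A(G)\ne0$ but $\langle\mathcal A(G),Gw\rangle\le0$. For $c=-Gw$, responsiveness gives $\mathcal A(G+c)\ne0$. But $(G+c)w=0$, a contradiction. Thus (b) implies (c).

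If (c) holds, then $\Phi=\sum_iw_if_i$ satisfies $\langle\nabla\Phi,V\rangle>0$ wherever $V\ne0$. Lemma 6(c) gives (a).

If $\mathcal A$ is symmetric, then (c) holds for every permutation of $w$. It therefore holds for their average, which is the uniform vector.

Finally, suppose Assumption 2 holds. Then $f$ is $(L_0+L_1\kappa,\rho L_1)$-smooth. Lemma 7, applied to $f-\inf f$, bounds $\|\nabla f\|$ on $X=\{f\le f(x_0)\}$. Hence all gradient profiles on $X$ lie in a fixed compact set. On this set $\|\mathcal A\|\le H$ for some $H$, and there is $a>0$ such that $\langle\mathcal A(G),\bar g\rangle\ge a$ whenever $\|\mathcal A(G)\|\ge\epsilon$.

By Grönwall's inequality, $\|\nabla^2f\|$ is bounded by a constant $L$ within distance one of $X$. If $\eta\le\min\{1/H,a/(LH^2)\}$, each step from a point of $X$ with $\|V\|\ge\epsilon$ decreases $f$ by at least $\eta a/2$. There are at most $2\Delta/(\eta a)$ such steps before the first $\epsilon$-rest point. ∎

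### C.2 Proof of Corollary 1

For part 1, a client with $w_j\ne0$ can choose its report so that $Gw=0$.

In part 2 the rule is symmetric, so $\sum_ig_i=0$ implies $\sum_i\varphi(g_i)=0$. The profiles $0$, $(g,-g,0,\dots)$ and $(g,g',-g-g',0,\dots)$ show in turn that $\varphi(0)=0$, that $\varphi$ is odd, and that it is additive. A continuous additive map is linear.

For part 3, suppose $\bar g=0$, so that $\sum_ia_i(G)g_i=0$. If $G$ has rank $N-1$, its kernel is spanned by the all-ones vector $\mathbf 1$, so the factors are equal. Such profiles are dense in $\{\bar g=0\}$, and continuity gives the rest. ∎

### C.3 Proof of Theorem 2

*Step 1: the zero set is a graph.* We find a locally Lipschitz equivariant map $m$ such that $\mathcal A(G)=0$ exactly when $m(G)=0$. In case (a), take $m=\mathcal A$. Equivariance gives $M=I$, and shows that the derivatives at $G$ and at $G-m(G)$ exist together and agree.

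In case (b), fix $G$. By unanimity, $c\mapsto\mathcal A(G+c)$ points outward on a large sphere, so it has a zero by Brouwer's theorem. If $c_0$ is not a zero, responsiveness places every zero in the half-space
$$\{c:\langle\mathcal A(G+c_0),c-c_0\rangle<0\}.$$
So $c_0$ is not a convex combination of zeros, and the zero set is convex. Zeros are isolated because $M$ is invertible. There is therefore exactly one zero, which we call $-m(G)$. The map $m$ is equivariant, and it is $C^1$ by the implicit function theorem.

In both cases, for almost every $G$, the derivative $\partial m/\partial g_i$ equals $M^{-1}M_i$ evaluated at the zero $G-m(G)$.

*Step 2: rigidity.* A matrix that is not scalar has a unit vector that is not an eigenvector. Hence Lemma 4 applies unless $\partial m/\partial g_i=w_i(G)I$ for all $i$, almost everywhere.

In that event, the coordinate $m_k$ depends only on row $k$ of $G$. Then
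$$w_i(G)=\partial m_1/\partial G_{1i}=\partial m_2/\partial G_{2i}$$
is a function of row 1 alone and also of row 2 alone, so it is constant almost everywhere. Thus $m(G)=Gw+v$, and equivariance gives $\sum_iw_i=1$.

This is excluded in case (a). In case (b), unanimity gives $v=m(0)=0$, so $\mathcal A$ would be consistent, which is also excluded.

*Step 3: the condition number.* Partition the clients into $k=\lceil N/b\rceil$ groups of size at most $b$, and let $\tau=1/(6k)$. Suppose that at every point of differentiability, for every $S$ and every unit vector $e$, the component of $M_Se$ orthogonal to $e$ has norm at most $\tau$. Integrating along almost every line and using continuity gives the following property.

> Shifting any set of clients by a common vector $c$ changes the component of the output orthogonal to $c$ by at most $\tau\|c\|$.

Let $Q_j$ be the profile in which the first $j$ groups report the basis vector $e_1$ and the rest report $0$. Obtain $R_j$ from $Q_j$ by letting group $j+1$ report $e_2$. Writing $\mathcal A_1,\mathcal A_2$ for the first two output coordinates, we have:

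- $|\mathcal A_1(R_j)-\mathcal A_1(Q_j)|\le\tau$, by shifting group $j+1$ by $e_2$.
- $|\mathcal A_2(R_j)|\le\tau$. Indeed, the output is zero when only group $j+1$ dissents, and $R_j$ is obtained from that profile by shifting the first $j$ groups by $e_1$.
- $|\mathcal A_2(Q_{j+1})|\le\tau$, by a shift along $e_1$ from the zero profile.
- $|(\mathcal A_1+\mathcal A_2)(R_j)-(\mathcal A_1+\mathcal A_2)(Q_{j+1})|\le2\tau$, by shifting group $j+1$ by $e_1-e_2$.

Together these give $|\mathcal A_1(Q_{j+1})-\mathcal A_1(Q_j)|\le5\tau$. But $\mathcal A_1(Q_0)=0$ and $\mathcal A_1(Q_k)=1$, while $5k\tau<1$. This is a contradiction.

So Lemma 4 applies with $\|u\|>1/(6k)$, after shifting the profile to a zero of $\mathcal A$. Since $\Lambda\ge\|M\|=1$ and $k\le2N/b$, the stated bound follows. ∎

### C.4 Proof of Theorem 3

For (a), suppose $\mathcal A(\ell^\circ,\cdot)$ is inconsistent. By Theorem 1 it has a trap $K$, with losses $h_i$ and field $V^\circ$. Put $f_i(x)=\ell_i^\circ+\lambda h_i(x/\lambda)$. As $\lambda\downarrow0$, the loss-aware field satisfies $V(\lambda x)\to V^\circ(x)$ uniformly on $K$. By Lemma 6, $\lambda K$ is a trap for small $\lambda$.

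For (b), first suppose $\Psi$ exists. As in the proof of Theorem 1, $\langle\mathcal A(\ell,G),Gw(\ell)\rangle>0$ whenever the output is nonzero. The gradient of $\Psi(f_1,\dots,f_N)$ is a positive multiple of $Gw(\ell)$, so Lemma 6(c) excludes traps.

Conversely, suppose there is no trap. Write $\ell=p+\tau\mathbf 1$ with $p\perp\mathbf 1$. For a smooth path $p(t)$ and $\beta\in\mathbb R$, consider
$$\tau'=-\langle w(p+\tau\mathbf 1),p'\rangle-\beta,\qquad\text{equivalently}\qquad\langle w(\ell),\ell'\rangle=-\beta.\tag{9}$$
Since $w$ is smooth and bounded, solutions exist along the whole path and are unique. Call a solution with $\beta=0$ a *lift* of $p$.

We claim that every lift of a smooth $1$-periodic path closes. Otherwise, with $\tau(0)$ fixed, the continuous function $\beta\mapsto\tau(1)-\tau(0)$ is nonzero at $0$ and tends to $\mp\infty$ as $\beta\to\pm\infty$. It then vanishes at some $\beta\ne0$, which gives a smooth periodic solution $\ell(t)$ of (9).

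Let $\omega$ be a unit-speed circle of length one, and set $g_i=\ell_i'\omega'$. Then $\ell_i'=\langle g_i,\omega'\rangle$, and for every $n\perp\omega'$,
$$(G+n)w(\ell)=-\beta\omega'+n\ne0.$$
Lemma 3 gives a trap, a contradiction. This proves the claim. It extends to piecewise smooth loops by reparametrization, so lifting is independent of the path.

Given $\ell=p+\tau\mathbf 1$, lift the segment from $p$ to $0$ starting at $\ell$, and call the endpoint $\Psi(\ell)\mathbf 1$. Smooth dependence on parameters makes $\Psi$ smooth. The variational equation of the scalar equation (9) gives $\langle\nabla\Psi,\mathbf 1\rangle>0$.

By path independence, $\Psi$ is constant along lifts. Every vector orthogonal to $w(\ell)$ is tangent to a lift through $\ell$. Hence $\nabla\Psi=\lambda w$, with $\lambda=\langle\nabla\Psi,\mathbf 1\rangle>0$. ∎

## Appendix D. Deferred Proofs of Section 5

### D.1 Proof of Proposition 1

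Let $K$ be a trap with tolerance $\delta$. Suppose it contains a ball of radius $2\varrho$, where $\varrho\le1$. Let $H$ and $L$ bound the client gradients and Hessians within distance one of $K$. Take $B,\beta,k$ from the definition of a steady-state rule. Rescale the instance by
$$\lambda\ge\max\{1/\delta,\ kB/\varrho,\ kBL/\beta\},$$
and start in the rescaled concentric ball of radius $\lambda\varrho$.

While the iterates lie in $\lambda K$, induction over the queries shows that all gradients received have norm at most $H$. The first $k$ steps have total length at most $kB\le\lambda\varrho$, so they stay in $\lambda K$.

Afterwards, every query of the last $k$ rounds lies within $kB$ of $x_r$. Its gradient is therefore within $kBL/\lambda\le\beta$ of that client's gradient at $x_r$. Hence
$$\frac{x_{r+1}}\lambda=\frac{x_r}\lambda-\frac1\lambda\big(V(x_r/\lambda)+e_r\big),\qquad\|e_r\|\le\delta.$$
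By Definition 2, $x_{r+1}\in\lambda K$ and $\|x_{r+1}-x_r\|\ge\delta$. Rescaling divides all Hessians by $\lambda$, which proves the last claim. ∎

### D.2 Proof of Proposition 2

The expected rule $\mathcal A_\sigma$ is the Gaussian convolution of $\mathcal A$. It is smooth and equivariant. Gaussian convolution fixes affine maps. It is also injective on functions of polynomial growth, up to null sets, because its Fourier multiplier never vanishes. So $\mathcal A_\sigma$ is not of the form $Gw+v$.

By Theorem 2(a), the expected field $V$ has a trap $K$, with tolerance $\delta$, on a strongly convex instance. Choose $\beta>0$ such that $\|V(x')-V(x)\|\le\delta$ whenever $x\in K$ and $\|x'-x\|\le\beta$. Let $K^\beta$ be the closed $\beta$-neighborhood of $K$.

Rescale the instance by $\lambda\ge\sup_r\eta_r/\delta$. In the original coordinates, the iteration becomes
$$x_{r+1}=x_r-(\eta_r/\lambda)(V(x_r)+\xi_r).$$
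The $\xi_r$ are martingale differences, with conditional second moments at most a constant $C$ while $x_r\in K^\beta$. Define
$$Z_r=\sum_{s<r}(\eta_s/\lambda)\,\xi_s\,\mathbb 1(x_s\in K^\beta).$$
This martingale is bounded in $L^2$, so it converges almost surely. For large $\lambda$, Doob's inequality gives
$$\mathbb P\Big(\sup_r\|Z_r\|>\beta\Big)\le\frac{C\sum_r\eta_r^2}{\lambda^2\beta^2}\le1-p.$$

Start in $K$, and work on the event $\sup_r\|Z_r\|\le\beta$. If $\widetilde x_r=x_r+Z_r$ lies in $K$, then $x_r\in K^\beta$ and
$$\widetilde x_{r+1}=\widetilde x_r-(\eta_r/\lambda)V(x_r)\in K,$$
because $\|V(x_r)-V(\widetilde x_r)\|\le\delta$. By induction, all iterates lie in $K^\beta$ and satisfy $\|V(x_r)\|\ge\delta$.

If $x_r$ converged, then $\sum_r\eta_rV(x_r)$ would converge while $V(x_r)$ tends to a nonzero vector. This contradicts $\sum_r\eta_r=\infty$. ∎

### D.3 Proof of Proposition 3

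Lemma 7 gives $\|\nabla f_i\|\le\Gamma(f_i)$, which bounds each message by $\gamma$. The message is $\nabla(\psi\circ f_i)$, and it is locally Lipschitz. Its derivative along any unit-speed segment has norm, almost everywhere, at most
$$\psi'(f_i)\|\nabla^2f_i\|+|\psi''(f_i)|\,\|\nabla f_i\|^2,$$
where we use the larger one-sided value of $|\psi''|$ at the kink.

The first term is at most $L_0+L_1\gamma$. Write $\ell=f_i$. The second term is zero when $\Gamma(\ell)<\gamma$, and otherwise it is at most
$$\gamma\Gamma'(\ell)=\gamma\sqrt{L_0/(2\ell)}+4L_1\gamma.$$
If $\sqrt{2L_0\ell}\ge\gamma/2$, then $\gamma\sqrt{L_0/(2\ell)}\le2L_0$. If not, then $4L_1\ell\ge\sqrt{2L_0\ell}$, and the same quantity is at most $2L_1\gamma$.

Hence $\Phi=\frac1N\sum_i\psi(f_i)$ is $L'$-smooth, with $\nabla\Phi=V$ and $0\le\Phi\le f$. Each step decreases $\Phi$ by at least $\|V(x_r)\|^2/(2L')$, which gives the stated bound. ∎
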